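\documentclass[10pt]{article}

\usepackage{fullpage,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\head}[1]{\vspace{0.3cm}{\bf #1}\ }

\begin{document}

\title{Consecutive maxima generate all rational piecewise linear identities\\ for exponential samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For an exponential sample, $\max\{X_1,\ldots,X_{n-1}\}+X_n/n$ has the same law as $\max\{X_1,\ldots,X_n\}$. We prove that these identities with $n$ prime, used jointly with the sample total, form a basis. Every equality in law between two homogeneous piecewise linear statistics of an exponential sample, scalar or vector, with rational coefficients, follows from them by finitely many substitutions and distribution-free steps. No prime can be left out, and there is no finite basis. With real coefficients allowed, every such equality is realized by cutting the sample space into finitely many cones and rearranging them linearly, after adding at most two observations. Among absolutely continuous laws on $(0,\infty)$, only the exponential laws and the uniform laws on $(0,\theta)$ have all their identities realized by rearrangements.
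\end{abstract}

\section{Introduction}

Many characterizations of the exponential distribution start from an equality in law between two statistics of a sample; see the monographs of Galambos and Kotz \cite{GK} and Ahsanullah and Hamedani \cite{AH}. Arnold and Villase\~nor \cite{AV13} studied such equalities for two observations and proposed extensions to larger samples. Put
\[
M_n=\max\{x_1,\ldots,x_n\},\qquad L_n=M_{n-1}+\frac{x_n}{n},\qquad S_n=x_1+\cdots+x_n .
\]
If $\X=(X_1,X_2,\ldots)$ is a sample from an exponential law and $n\ge2$, then
\begin{equation}\label{basic}
M_n(\X)\eqd L_n(\X).
\end{equation}
We call $n$ the \emph{order} of this identity. Chakraborty and Yanev \cite{CY} showed that (\ref{basic}), for one fixed $n$, characterizes the exponential law among densities analytic near zero. Related identities were treated under similar assumptions in \cite{YC,MO} and, most recently, in \cite{ADMO}.

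Each of these papers takes its identity from the representation of Sukhatme \cite{Su} and R\'enyi \cite{Re}. Many further identities arise for spacings, queues and last passage times, and some are far from obvious \cite{Da}. This raises a prior question: what are all the identities, and how many independent facts about the exponential law do they express? We answer it for piecewise linear statistics with rational coefficients. It turns out that (\ref{basic}) accounts for all of them.

A \emph{parent} is an absolutely continuous law on $(0,\infty)$, and $\X$ denotes an i.i.d.\ sample from it. A map with values in $\R^d$ is \emph{piecewise linear} if it is linear on each cell, of any dimension, of a finite arrangement of hyperplanes through the origin. It need not be continuous, and it has no constant terms. It is \emph{rational} if the hyperplanes and the linear maps have rational coefficients. A \emph{statistic} is a piecewise linear function of finitely many of the variables $x_1,x_2,\ldots\ge0$. This covers every expression built from the observations by sums, constant multiples, maxima, minima and comparisons. An \emph{identity} is a pair of statistics $(\Phi,\Psi)$ such that $\Phi(\X)\eqd\Psi(\X)$ for an exponential parent. The rate is immaterial.

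There are two elementary ways to obtain identities.
\begin{itemize}
\item[(a)] A pair is \emph{distribution-free} if $\Phi(\X)\eqd\Psi(\X)$ for every parent. An example is a relabelling of the observations.
\item[(b)] If $(A,B)$ is an identity in $x_1,\ldots,x_k$ and $H$ is a rational piecewise linear map, then the pair
\[
H(A,S_k,x_{k+1},\ldots,x_N),\qquad H(B,S_k,x_{k+1},\ldots,x_N)
\]
is called an \emph{instance} of $(A,B)$. It is again an identity, because every identity holds jointly with the total (Lemma 1).
\end{itemize}
We say that $(\Phi,\Psi)$ is \emph{derivable} from a set $\mathcal B$ of identities if there is a finite chain of rational statistics $\Phi=\Phi_0,\Phi_1,\ldots,\Phi_r=\Psi$ in which each two neighbours form either a distribution-free pair or, in some order, an instance of a member of $\mathcal B$. For example, $2(S_2-M_2)=2\min\{x_1,x_2\}$ and $2(S_2-L_2)=x_2$. So Desu's identity $2\min\{X_1,X_2\}\eqd X_1$ \cite{De} is derivable from (\ref{basic}) of order two.

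\head{Theorem 1} (i) Every rational identity, with values in any $\R^d$, is derivable from the identities (\ref{basic}) of prime order.

(ii) For a prime $p$, the identity (\ref{basic}) of order $p$ is not derivable from those whose order is not divisible by $p$.

(iii) There is no finite set of rational identities from which all rational identities are derivable.

\vspace{0.3cm}A derivation also says something about parents that are not exponential. Let $d_{TV}$ be the total variation distance between laws, and for a parent $F$ put $\delta_n(F)=d_{TV}\big((M_n,S_n)(\X),(L_n,S_n)(\X)\big)$.

\head{Corollary} For every rational identity $(\Phi,\Psi)$ there are constants $K$ and $m$ such that, for every parent $F$,
\[
d_{TV}\big(\Phi(\X),\Psi(\X)\big)\le K\max_{p\le m,\ p\ {\rm prime}}\delta_p(F).
\]

Both Theorem 1(i) and the Corollary become false if the total is dropped; see the remark in Section 3.

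The proof of Theorem 1 uses the fact that every identity has its own representation of Sukhatme--R\'enyi type. By a \emph{cone} we mean a closed convex polyhedral cone with non-empty interior. A \emph{rearrangement} of $\R_+^N$ is given by two dissections of $\R_+^N$ into cones, $C_1,\ldots,C_r$ and $C_1',\ldots,C_r'$, and linear maps $T_j$ with $T_jC_j=C_j'$. It is the map $T$ that equals $T_j$ inside $C_j$.

\head{Theorem 2} Let $\Phi,\Psi:\R_+^n\to\R^d$ be statistics with real coefficients. Put $N=n$ if $n\ge d+2$, and $N=n+2$ otherwise. Then $(\Phi,\Psi)$ is an identity if and only if $\Psi=\Phi\circ T$ almost everywhere for a rearrangement $T$ of $\R_+^N$ such that every $T_j$ preserves $S_N$ and has determinant $\pm1$. If $\Phi$ and $\Psi$ are rational, then $T$ can be taken rational.

\vspace{0.3cm}This leads to a characterization of a new kind. Say that a parent has the \emph{rearrangement property} if the following holds. Whenever two real-valued statistics, with real coefficients, satisfy $\Phi(\X)\eqd\Psi(\X)$ for this parent, there is a rearrangement $T$ of some $\R_+^N$ such that, for $\X=(X_1,\ldots,X_N)$, we have $T(\X)\eqd\X$ and $\Psi(\X)=\Phi(T(\X))$ almost surely.

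\head{Theorem 3} A parent has the rearrangement property if and only if it is exponential or uniform on an interval $(0,\theta)$.

\vspace{0.3cm}No smoothness of the density is assumed here. The last candidate to be excluded is the half-normal law, which has identities of its own, such as $X_1+X_2\eqd\sqrt2\max\{X_1,X_2\}$ \cite{AV26}. It fails because of Dehn's invariant from Hilbert's third problem.

Our problem differs from that of \cite{CY,YC,MO,ADMO} in that we study the relations among all identities. We do not decide whether a given identity characterizes the exponential law. We know of no earlier result like Theorem 1 or Theorem 3, but Theorem 2 has relatives. Henriques and Pak \cite{HP} constructed volume-preserving piecewise linear maps between convex polytopes of equal volume; see also \cite{CV}. There no statistic has to be preserved, and the maps are continuous. Cluckers and Halupczok \cite{CH} proved a discrete analogue, for families of Presburger sets with equal numbers of points. Huffer \cite{Hu} computed joint laws of linear combinations of spacings by repeated subdivision of a simplex. Our Lemma 2 uses the standard device for making a piecewise linear map simplicial. The densities in Lemma 7 are essentially those in Ferguson's \cite{Fe} classification of exponential families with a scale parameter. The two invariants in the proof of Theorem 3 follow the ideas of Hadwiger and Dehn; see \cite{Sa}.

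\section{Preliminaries}

A \emph{region} is a finite union of cones. Regions that differ by a Lebesgue null set are identified. A region or a statistic in $n$ variables is also regarded as one in any larger number of variables. We write $\Delta_n=\{x\in\R_+^n:S_n=1\}$. The first two lemmas lead to Theorem 2, the next three to Theorem 1, and the last two to Theorem 3.

\head{Lemma 1} Let $U$ be uniform on $\Delta_n$, and let $\rho>0$ be independent of $U$ with all moments finite. Two statistics in $n$ variables satisfy $\Phi(\rho U)\eqd\Psi(\rho U)$ if and only if $\Phi(U)\eqd\Psi(U)$. In particular, if $(\Phi,\Psi)$ is an identity, then so is $\big((\Phi,S_n),(\Psi,S_n)\big)$.

\head{Proof.} We have $\Phi(\rho U)=\rho\,\Phi(U)$. So a mixed moment of order $k$ of $\Phi(\rho U)$ is $E\rho^k$ times the same moment of $\Phi(U)$. The vectors $\Phi(U)$ and $\Psi(U)$ are bounded, and hence their laws are determined by their moments. This gives the equivalence. An exponential sample has the form $\rho U$ with $\rho=S_n$, which gives the last statement.

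\vspace{0.3cm}If a statistic agrees with an affine map $\ell$ inside a simplex, the \emph{type} of the simplex is the multiset of values of $\ell$ at its vertices.

\head{Lemma 2} Let $(\Phi,\Psi)$ be an identity in $n\ge2$ variables. There are two dissections of $\Delta_n$ into simplices, with $\Phi$ affine inside each simplex of the first and $\Psi$ affine inside each simplex of the second, such that every type has the same total volume in both. For a rational identity all vertices can be taken rational.

\head{Proof.} Dissect $\Delta_n$ into polytopes inside which $\Phi$ and $\Psi$ are affine. Consider the images of all faces of these polytopes under the corresponding affine maps. Choose a triangulation $\mathcal K$ of a large cube in $\R^d$ in which every such image is a subcomplex. For this it suffices to cut the cube by hyperplanes defining the images and to subdivide barycentrically.

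Let $P$ be one of the polytopes, $\ell$ one of its two affine maps, and $k=\dim\ell(P)$. The sets $P_\sigma=P\cap\ell^{-1}(\sigma)$, where $\sigma$ runs over the $k$-simplices of $\mathcal K$ in $\ell(P)$, dissect $P$. We claim that $\ell$ sends each vertex $v$ of $P_\sigma$ to a vertex of $\sigma$. Let $G$ be the face of $P$ with $v$ in its relative interior, and let $\tau$ be the face of $\sigma$ with $\ell(v)$ in its relative interior. Since $\ell(G)$ is a subcomplex, it contains $\tau$. If $\dim\tau>0$, there is therefore a vector $\xi\ne0$ parallel to $G$ whose image is parallel to $\tau$. Then $v\pm\varepsilon\xi\in P_\sigma$ for small $\varepsilon$, which is impossible for a vertex. The claim follows.

Triangulate each $P_\sigma$ without adding vertices. The $n$ vertices of each resulting simplex are mapped onto the vertex set of $\sigma$. Thus its type is given by $\sigma$ and multiplicities $\alpha_0,\ldots,\alpha_k\ge1$ with sum $n$. The image of the uniform law on this simplex is the Dirichlet law on $\sigma$, with density proportional to $\prod t_i^{\alpha_i-1}$ in barycentric coordinates.

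These Dirichlet laws are linearly independent. Indeed, those on different simplices of $\mathcal K$ are mutually singular, and for a fixed $\sigma$ the densities are distinct monomials of the same degree. The law of $\Phi(U)$ is their mixture, with the relative volumes of the types as weights, and likewise for $\Psi(U)$. By Lemma 1 the weights agree. All the constructions preserve rationality.

\vspace{0.3cm}Next we set up a calculus for parts of a distribution. Fix $d$. For a rational region $E$ and a rational statistic $\Phi$ with values in $\R^d$, let $[E,\Phi]$ be the function that assigns \emph{to each parent} the measure
\[
P(\X\in E,\ \Phi(\X)\in\cdot\,).
\]
Write $[\Phi]$ when $E$ is the whole orthant. The symbol is additive in $E$. It does not change when the variables are relabelled or unused variables are added. Let $\mathcal M$ be the set of finite combinations of such functions with non-negative rational coefficients.

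A \emph{basic pair} consists of
\[
a=[\,(M_p,S_p,y)\in E,\ H(M_p,S_p,y)\,],\qquad b=[\,(L_p,S_p,y)\in E,\ H(L_p,S_p,y)\,],
\]
where $p$ is a prime, $y=(x_{p+1},\ldots,x_N)$, $E$ is a rational region and $H$ is a rational linear map. For $u,v\in\mathcal M$, write $u\sim v$ if $u$ can be turned into $v$ by finitely many replacements of $wa+z$ by $wb+z$ or conversely. Here $(a,b)$ is a basic pair, $w>0$ is rational and $z\in\mathcal M$. This equivalence relation is compatible with addition and with multiplication by positive rationals.

\head{Lemma 3} If $[\Phi]\sim[\Psi]$, then $(\Phi,\Psi)$ is derivable from the identities (\ref{basic}) of prime order.

\head{Proof.} Fix a sequence of replacements leading from $[\Phi]$ to $[\Psi]$, and write each $z$ in it as a combination of symbols. Choose an integer $K\ge2$ that exceeds the sum of the coefficients in every expression $wa+z$ that occurs.

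Let $\Theta$ be any rational statistic. To an expression $u=\sum w_j[E_j,\Phi_j]$ with $\sum w_j\le K$ we attach a statistic $\hat u$ as follows. Put $\Theta$ and the terms of $u$ on disjoint blocks of variables, and take one further block of $m$ variables. Each ordering of this block has probability $1/m!$ for every parent. So for large $m$ there are disjoint sets $O_j$ of orderings with probabilities $w_j/K$. Let $\hat u=\Phi_j$ if both $O_j$ and $E_j$ occur, and let $\hat u=\Theta$ if this happens for no $j$. Then, with $|u|$ denoting total mass,
\[
[\hat u]=K^{-1}u+\big(1-K^{-1}|u|\big)[\Theta].
\]
Hence two expressions for the same element of $\mathcal M$ give a distribution-free pair. For $wa+z$ and $wb+z$, use the same blocks and orderings, and let the block of $a$ and $b$ begin with $x_1,\ldots,x_p$. No other part of the construction uses these variables. So the two statistics form an instance of (\ref{basic}) of order $p$.

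It follows that, for every $\Theta$, there is a derivation connecting any two rational statistics whose symbols are
\[
K^{-1}[\Phi]+(1-K^{-1})[\Theta]\quad\mbox{and}\quad K^{-1}[\Psi]+(1-K^{-1})[\Theta].
\]
For $j=0,\ldots,K-1$, use orderings again to construct $\Theta$ with $(K-1)[\Theta]=(K-1-j)[\Phi]+j[\Psi]$. We obtain a derivation from the mixture of $\Phi$ and $\Psi$ with weight $j/K$ on $\Psi$ to the mixture with weight $(j+1)/K$. These $K$ derivations together lead from $\Phi$ to $\Psi$.

\vspace{0.3cm}Let $g$ be an invertible rational linear map of $\R^N$ that preserves $S_N$. Call $g$ \emph{admissible} if
\[
[gC,\ell]\sim|\det g|\,[C,\ell\circ g]
\]
for every rational linear $\ell$ and every rational cone $C$ such that both $C$ and $gC$ lie in $\R_+^N$. Permutations of the coordinates are admissible. For a prime $q$, define the \emph{transfer}
\[
t_q(x_1,x_2,x_3,\ldots,x_N)=\Big(\frac{x_1}{q},\ x_2+\frac{q-1}{q}\,x_1,\ x_3,\ldots,x_N\Big).
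\]
It maps the orthant into itself. If it is admissible, so is the same transfer between any two coordinates.

\head{Lemma 4} Let $m\ge2$ and $R=\Z[1/m!]$. Suppose that $t_q$ is admissible for all primes $q\le m$ and all $N\ge2$. Then every $g\in GL_N(R)$ that preserves $S_N$ is admissible.

\head{Proof.} The difficulty is that a factorization of $g$ may take a cone out of the orthant. We remove this restriction in stages.

Put $k=N-1$, and use $z=(x_1,\ldots,x_k)$ as coordinates on the hyperplane $S_N=1$. Cones in $\R_+^N$ become polytopes in $\Delta=\{z\in\R_+^k:\sum z_i\le1\}$, and linear maps $\ell$ become affine. The map $g$ becomes $z\mapsto hz+c$, with $h\in GL_k(R)$, $c\in R^k$ and $\det h=\det g$. Below we display only the coordinates that a map changes.

(a) \emph{Extension to $\R_+^k$.} The transfer from $x_i$ to $x_N$ is $z_i\mapsto z_i/q$. For a rational polytope $P\subset\R_+^k$, let $\langle P,\ell\rangle$ be the equivalence class of
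\[
2^{rk}\,[\,2^{-r}P,\ \ell(2^r\,\cdot)\,],
\]
where $r\ge0$ is so large that $2^{-r}P\subset\Delta$. This class does not depend on $r$, since halving a coordinate is admissible. It is additive under dissection of $P$.

Call an affine map $\gamma$ \emph{good on $D$} if $\gamma D\subset\R_+^k$ and
\begin{equation}\label{good}
\langle\gamma P,\ell\rangle=|\det\gamma|\,\langle P,\ell\circ\gamma\rangle
\end{equation}
for all rational polytopes $P\subset D$ and all $\ell$. Here $D\subset\R_+^k$. Good maps can be inverted and composed on the appropriate domains. A map that is good on two adjacent rational slabs is good on their union.

An admissible map that is linear in $z$ and sends $\Delta$ into itself is good on $\R_+^k$, because it commutes with scalars. This applies to permutations of $z$, to $z_i\mapsto z_i/q$, and to the transfer $(z_i,z_j)\mapsto(z_i/2,z_j+z_i/2)$. Hence the following maps are good on $\R_+^k$:
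\begin{equation}\label{gens}
\mbox{permutations},\qquad z_i\mapsto q^{\pm1}z_i\quad(q\le m\mbox{ prime}),\qquad z_j\mapsto z_j+z_i\quad(i\ne j).
\end{equation}

(b) \emph{Reflections.} Interchanging $x_i$ and $x_N$ gives the map $z_i\mapsto1-\sum_jz_j$, which is good on $\Delta$. Adding the other coordinates to $z_i$ by (\ref{gens}), we see that $z_i\mapsto1-z_i$ is good on $\Delta$. A polytope in the slab $\{z_i\le1/2\}$ can be moved into $\Delta$ by repeatedly halving the other coordinates, and this commutes with the reflection. So the reflection is good on that slab. Being its own inverse, it is also good on $\{1/2\le z_i\le1\}$. After conjugating by a dilation, we find that $z_i\mapsto2^r-z_i$ is good on $\{z_i\le2^r\}$ for every $r\ge0$.

(c) \emph{Translations.} Composing the reflections for $r$ and $r+1$ shows that $z_i\mapsto z_i+2^r$ is good on $\{z_i\le2^r\}$. Adding the binary digits of an integer $j\ge0$, from the lowest to the highest, shows that $z_i\mapsto z_i+j$ is good on $\{z_i\le1\}$. Comparing $j$ and $j+1$, we see that $z_i\mapsto z_i+1$ is good on each slab $\{j\le z_i\le j+1\}$, and therefore on $\R_+^k$. Conjugation by dilations and composition now give all translations by non-negative vectors of $R^k$.

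(d) \emph{Extension to $\R^k$.} For any rational polytope $P\subset\R^k$, put $\langle P,\ell\rangle=\langle P+c,\ell(\cdot-c)\rangle$, where $c\in R^k$ and $P+c\subset\R_+^k$. By (c) this does not depend on $c$. The affine maps that satisfy (\ref{good}) for all $P$ and $\ell$ form a group, which contains the translations by $R^k$. It contains every map $h$ in (\ref{gens}), since $h(P+c)=hP+hc$ and $hc\in R^k$. By (b) it also contains the sign changes $z_i\mapsto-z_i$.

The maps (\ref{gens}) and the sign changes generate $GL_k(R)$. To see this, clear denominators and reduce to Smith normal form. Thus the group contains $z\mapsto hz+c$ for all $h\in GL_k(R)$ and $c\in R^k$. Taking $P$ and its image inside $\Delta$ proves the lemma.

\vspace{0.3cm}The next lemma is where (\ref{basic}) enters. The identity of order $p$ supplies division by $p$.

\head{Lemma 5} Every invertible rational linear map of $\R^N$ that preserves $S_N$ is admissible.

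\head{Proof.} Such a map lies in $GL_N(\Z[1/m!])$ for some $m$. By Lemma 4 it suffices to show that every $t_p$ is admissible. We use induction on the prime $p$. Let $C$ be a rational cone in the orthant and let $\ell$ be a rational linear map.

(i) Let $p=2$. We have
\[
(S_2-M_2,M_2)=(\min\{x_1,x_2\},\max\{x_1,x_2\}),\qquad (S_2-L_2,L_2)=(x_2/2,\ x_1+x_2/2).
\]
Append $y$ to each of these vectors, require the result to lie in $t_2C$, and apply $\ell$. This gives a basic pair. Since $t_2C\subset\{x_1\le x_2\}$, its first member is $2[t_2C,\ell]$. After interchanging $x_1$ and $x_2$, its second member is $[C,\ell\circ t_2]$. So $t_2$ is admissible.

(ii) Let $p\ge3$. By the induction hypothesis, Lemma 4 applies with $m=p-1$. Put
\[
U=p\{S_p-(p-1)M_p\},\qquad V=p\{S_p-(p-1)L_p\},
\]
and consider the basic pair
\[
a=[\,(U,y)\in C,\ \ell(U,y)\,],\qquad b=[\,(V,y)\in C,\ \ell(V,y)\,].
\]

By symmetry, $a$ is $p$ times its part on $\{M_p=x_p\}$. There put
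\[
w_i=x_p-x_i\quad(i<p),\qquad v=x_p-\sum_{i<p}w_i .
\]
This change of variables is unimodular, and
\[
x_i=v+\sum_{j\ne i}w_j\quad(i\le p),\qquad U=pv,\qquad S_p=U+(p-1)\sum_{i<p}w_i .
\]
So the part of the orthant where $M_p=x_p$ and $U\ge0$ is exactly $\{v\ge0,\,w\ge0\}$. The map
\[
(x_1,\ldots,x_p,y)\mapsto\big(t_p(U,y),\ (p-1)w_1,\ldots,(p-1)w_{p-1}\big)
\]
preserves the total. It has integer coefficients, because $t_p(U,y)=(v,y_1+(p-1)v,y_2,\ldots)$, and its determinant is $\pm(p-1)^{p-1}$. It carries the cone under consideration onto $t_pC\times\R_+^{p-1}$. By Lemma 4,
\begin{equation}\label{left}
p\,[\,t_pC,\ \ell\circ t_p^{-1}]\sim(p-1)^{p-1}a .
\end{equation}

Similarly, $b$ is $(p-1)!$ times its part on $\{x_1\le\cdots\le x_{p-1}\}$. There put $d_j=x_j-x_{j-1}$ for $1\le j<p$, with $x_0=0$. Then
\[
V=x_p-p\sum_{j<p}(j-1)d_j,\qquad S_p=V+(p-1)\sum_{j<p}jd_j .
\]
The map
\[
(x_1,\ldots,x_p,y)\mapsto\big(V,\ y,\ (p-1)d_1,\ 2(p-1)d_2,\ldots,(p-1)^2d_{p-1}\big)
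\]
preserves the total, has integer coefficients, and has determinant $\pm(p-1)^{p-1}(p-1)!$. It carries the cone under consideration onto $C\times\R_+^{p-1}$. By Lemma 4,
\begin{equation}\label{right}
[C,\ell]\sim(p-1)^{p-1}b .
\end{equation}
Since $a\sim b$ and $\det t_p=1/p$, relations (\ref{left}) and (\ref{right}) show that $t_p$ is admissible. The lemma is proved.

\vspace{0.3cm}We turn to the rearrangement property. For a parent with density $f$, put $\phi(x)=f(x_1)\cdots f(x_N)$. A rearrangement $T$ satisfies $T(\X)\eqd\X$ if and only if, for every $j$,
\begin{equation}\label{inv}
\phi(x)=|\det T_j|\,\phi(T_jx)\qquad\mbox{for almost all }x\in C_j .
\end{equation}
Suppose that $f$ has the rearrangement property and that $E,E'\subset\R_+^n$ are regions of equal probability. Then $x_{n+1}1_E$ and $x_{n+1}1_{E'}$ are equidistributed. So there is a rearrangement satisfying (\ref{inv}) such that, almost surely, $\X\in E'$ exactly when $T(\X)\in E$. We say that $T$ \emph{matches} $E'$ with $E$.

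\head{Lemma 6} Let $f$ have the rearrangement property. Let $r>0$ and $0<s<1$. Then $f(x)^{1-s}f(rx)^s$ either vanishes almost everywhere or is proportional to $f(cx)$ for some $c>0$.

\head{Proof.} The function is integrable by H\"older's inequality. Suppose that it is not zero, normalize it to a density $\tilde f$, and write $\tilde P$ for the law of a sample from $\tilde f$. Since $C_j$ is a cone, (\ref{inv}) remains true with $\phi(r\,\cdot)$ in place of $\phi$. Hence it is true for $\tilde f$ as well. Also, $\tilde f$ is absolutely continuous with respect to $f$. Matching therefore shows that $P(E)=P(E')$ implies $\tilde P(E)=\tilde P(E')$.

If $P(E)$ is rational, take for $E'$ a union of orderings of sufficiently many variables. Its probability is the same for all parents, so $\tilde P(E)=P(E)$. For a general region, $P(E\cap\{x_1\le tx_2\})$ increases continuously from $0$ to $P(E)$. Using the rational values gives $\tilde P(E)\ge P(E)$, and the complement of $E$ gives the reverse inequality.

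Thus the sequence $(X_j/X_1)_{j\ge2}$ has the same law under $P$ and $\tilde P$. Its empirical distributions converge almost surely to a rescaling of the parent. So $\tilde f$ is a rescaling of $f$.

\head{Lemma 7} A density with the rearrangement property has, almost everywhere, one of the forms
\begin{itemize}
\item[(A)] $Cx^{a-1}$ on $(0,\theta)$ with $a>0$, or on $(\theta,\infty)$ with $a<0$, and zero elsewhere;
\item[(B)] $Cx^{a-1}\exp(-\lambda x^b)$ with $\lambda>0$ and $ab>0$;
\item[(C)] $Cx^{a-1}\exp(-\lambda\log^2x)$ with $\lambda>0$.
\end{itemize}

\head{Proof.} Let $g$ be the density of $\log X_1$, and put $g_{s,h}=g^{1-s}g(\cdot+h)^s$. By Lemma 6, if $g_{s,h}$ is not zero, then
\begin{equation}\label{geo}
g_{s,h}=\kappa\,g(\cdot+c)\qquad\mbox{for some }\kappa>0\mbox{ and }c=c(s,h).
\end{equation}
Note that if translates of $g$ converge in $L^1$ to a translate of $g$, then the shifts converge.

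Let $D=\{g>0\}$; relations between sets are understood up to null sets. As $h\to0$ we have $g_{1/2,h}\to g$ in $L^1$. So (\ref{geo}) holds for $s=1/2$ and small $h$, with $c\to0$, and it gives $D-c=D\cap(D-h)$. Hence both $c$ and $c-h$ belong to
\[
\Sigma=\{t:D-t\subset D\}=\Big\{t:\int_{D^c}g(z+t)\,dz=0\Big\}.
\]
This is a closed additive semigroup with non-zero elements arbitrarily close to $0$. So it contains $[0,\infty)$ or $(-\infty,0]$. Therefore $1_D$ is almost everywhere equal to a monotone function, and $D$ is a half-line or the whole line.

(i) Let $D$ be a half-line, and let $h$ have the sign for which $D+h\subset D$. Then (\ref{geo}) gives $D-c=D$, so $c=0$. Thus $g(z+h)=k(h)g(z)$ almost everywhere on $D$, where $k(h)=\int_Dg(z+h)\,dz$. The function $k$ is positive, continuous and multiplicative, so $k(h)=e^{ah}$. Hence $g(z)e^{-az}$ is constant on $D$. This is case (A).

(ii) Let $D=\R$ and put $u=\log g$. For fixed $h>0$, the map $s\mapsto g_{s,h}$ is continuous from $[0,1]$ to $L^1$ by dominated convergence. So $c(s,h)$ moves continuously from $0$ to $h$. For every $0<c<h$ there is therefore an $s\in(0,1)$ such that
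\[
u(\cdot+c)-u=s\{u(\cdot+h)-u\}+\mbox{const}.
\]
It follows that the constants and all the differences $u(\cdot+h)-u$, $h>0$, span a space $\mathcal V$ of dimension at most two. Positive translations map $\mathcal V$ and $\mathcal V+\R u$ into themselves, and hence onto themselves. So both spaces are translation invariant.

Translation is continuous for local convergence in measure. Hence a basis ${\bf w}$ of $\mathcal V+\R u$ satisfies ${\bf w}(\cdot+h)=e^{hQ}{\bf w}$ for some matrix $Q$. Then $e^{-zQ}{\bf w}(z)$ is almost everywhere constant, so all these functions may be taken smooth. Difference quotients now show that $u'$ and $u''$ lie in $\mathcal V$. Since $e^u$ is integrable, $u'$ is not constant. Hence $u''=bu'+\mbox{const}$. This gives (B) if $b\ne0$ and (C) if $b=0$. The signs of the parameters are forced by integrability.

\section{Proofs of the theorems}

We begin with Theorem 2, on which the other two depend.

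\head{Proof of Theorem 2.} A rearrangement as in the statement preserves the density $\lambda^Ne^{-\lambda S_N}$, so the condition is sufficient. Conversely, let $(\Phi,\Psi)$ be an identity. The case $n=1$ is trivial. For $n\ge2$, take the two dissections of Lemma 2.

If $n\ge d+2$, each simplex has two vertices with the same value, since a simplex of $\mathcal K$ has at most $d+1$ vertices. Otherwise, replace each simplex by its convex hull with the coordinate vectors $e_{n+1}$ and $e_{n+2}$. This gives two dissections of $\Delta_{n+2}$ with the same relative volumes as before, and both new vertices have the value $0$.

In either case, each simplex has an edge on which its affine map is constant. Subdividing this edge cuts the simplex into simplices of the same type with any prescribed proportions of volume. Since each type has the same total volume in the two dissections, we can refine them so that their simplices are paired off, with equal type and equal volume in each pair.

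For each pair, let $T_j$ be a linear map that sends the vertices of the $\Psi$-simplex to those of the $\Phi$-simplex and respects their values. It preserves $S_N$, has determinant $\pm1$, and satisfies $\Phi\circ T_j=\Psi$ inside the cone over the $\Psi$-simplex. These maps form the required rearrangement. In the rational case all relative volumes are rational, so all the cuts are rational.

\head{Proof of Theorem 1.} (i) Let $(\Phi,\Psi)$ be a rational identity, and let $T$ be the rational rearrangement just constructed. Inside $T_jC_j$ the statistic $\Phi$ equals a linear map $\ell_j$. By Lemma 5,
\[
[\Phi]=\sum_j[T_jC_j,\ell_j]\sim\sum_j[C_j,\ell_j\circ T_j]=[\Psi].
\]
Lemma 3 turns this relation into a derivation.

(ii) Call a rational statistic \emph{$p$-integral} if, on every full-dimensional cell in the orthant, the denominators of its coefficients are prime to $p$. The statistic $M_p$ is $p$-integral and $L_p$ is not. So it is enough to show that every permitted step preserves this property.

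Let $(\Phi,\Psi)$ be a distribution-free pair in $N$ variables. For a rational box $B\subset\R^d$, consider the symmetric function
\[
\sum_\pi\big\{1_B(\Phi(\pi x))-1_B(\Psi(\pi x))\big\},
\]
where $\pi$ runs over the permutations of the coordinates. Its integral against $f(x_1)\cdots f(x_N)$ vanishes for every integrable $f\ge0$. By polarization, its integral over every product of bounded intervals vanishes, so the function is zero almost everywhere. Hence for almost every $x$ there is a $\pi$ with $\Psi(x)=\Phi(\pi x)$. Each linear piece of $\Psi$ therefore agrees with a permuted linear piece of $\Phi$ on a set of positive measure, and so identically. The same holds with $\Phi$ and $\Psi$ exchanged. Thus both are $p$-integral or neither is.

Now consider an instance of (\ref{basic}) of order $n$, where $p\nmid n$. For an exponential parent, $(M_n,S_n,y)$ and $(L_n,S_n,y)$ have the same law, and this law is absolutely continuous. So only full-dimensional cells of $H$ matter, and the same cells occur on both sides. On such a cell write $H(m,s,y)=\alpha m+\beta s+\gamma y$. The coefficients of $H(M_n,S_n,y)$ there are $\alpha+\beta$, $\beta$ and $\gamma$. Those of $H(L_n,S_n,y)$ are $\alpha+\beta$, $\alpha/n+\beta$, $\gamma$ and, if $n\ge3$, also $\beta$. As $p\nmid n$, each list has denominators prime to $p$ exactly when $\alpha,\beta,\gamma$ do. This proves (ii).

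(iii) Let $\mathcal B$ be a finite set of rational identities. For each member $(A,B)$, in $k$ variables, apply Theorem 2 to $(A,S_k)$ and $(B,S_k)$. In any instance of $(A,B)$, the second statistic is then the first composed with the resulting rearrangement. Here the rearrangement acts on $x_1,\ldots,x_k$ and possibly two unused variables, and it fixes all others.

Choose a prime $p$ that divides no denominator in the finitely many linear maps $T_j$ obtained in this way. As their determinants are $\pm1$, the same holds for their inverses. So all instances of members of $\mathcal B$ preserve $p$-integrality, and (\ref{basic}) of order $p$ is not derivable from $\mathcal B$. The theorem is proved.

\head{Proof of the Corollary.} Fix a derivation given by Theorem 1(i). For any parent, a distribution-free step does not change the law. An instance of order $p$ changes it by at most $\delta_p(F)$ in total variation. Add these bounds along the chain.

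\head{Remark.} The total cannot be omitted from rule (b) or from the definition of $\delta_n$. Let $Z_i$ be independent standard exponential variables, and put $X_i=Z_i+\varepsilon1_{\{Z_i<\varepsilon\}}$. For $n\ge2$, the maxima of the two samples differ only if all $Z_i<2\varepsilon$, which has probability $O(\varepsilon^2)$. Also $E|X_i-Z_i|\le\varepsilon^2$, and the two summands of $L_n$ have densities of bounded variation, uniformly in $\varepsilon$. Replacing one summand at a time therefore changes the law of $L_n$ by $O(\varepsilon^2)$. Hence $d_{TV}(M_n(\X),L_n(\X))=O(\varepsilon^2)$ for each $n\ge2$. But
\[
P(2\min\{X_1,X_2\}<2\varepsilon)=0,\qquad P(X_1<2\varepsilon)=1-e^{-2\varepsilon}.
\]
So the Corollary would fail for Desu's identity. Consequently that identity has no derivation from (\ref{basic}) in which the maps $H$ ignore the total.

\head{Proof of Theorem 3.} The exponential laws have the property by Theorem 2. Let the parent be uniform on $(0,\theta)$, and let $\Phi(\X)\eqd\Psi(\X)$ be real-valued, in $N\ge3$ variables. Each cone determined by an ordering of the coordinates is spanned by indicator vectors $1_I$ of nested sets $I$. Let $J$ be the rearrangement that is linear on these cones and sends $1_I$ to $1_I/|I|$. Then $S_N\circ J=M_N$, and every linear piece of $J$ has determinant $1/N!$. So $J(\X)$ is uniform on $\{x\in\R_+^N:S_N\le\theta\}$, and it has the form $\rho U$ of Lemma 1. By that lemma, $(\Phi\circ J^{-1},\Psi\circ J^{-1})$ is an identity. If $T$ is its rearrangement from Theorem 2, then $J^{-1}\circ T\circ J$ has the required properties.

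Conversely, suppose that $f$ has the rearrangement property and is neither exponential nor uniform on $(0,\theta)$. It is one of the densities in Lemma 7. For all of them $xf(x)$ is bounded and every cone in the orthant has positive probability. In particular, a rearrangement that matches $E'$ with $E$ carries the region $E'$ onto the region $E$. We consider two cases.

(i) \emph{The parent is not half-normal.} We first show that every $T_j$ in (\ref{inv}) is a permutation matrix times a positive diagonal matrix. Let $x$ be inside $C_j$ and put $x'=T_jx$. We claim that $\prod x_i'/\prod x_i$ does not depend on $x$. Apply (\ref{inv}) at the points $rx$, $r>0$.

In case (A) we have $a\ne1$, and the claim follows on taking $r$ small or large. In case (C), take logarithms and compare the coefficients of $\log r$. In case (B), taking logarithms and comparing the coefficients of $r^b$ and the constant terms gives
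\begin{equation}\label{gg}
\sum_i(x_i')^b=\sum_ix_i^b,\qquad |\det T_j|\prod_i(x_i')^{a-1}=\prod_ix_i^{a-1}.
\end{equation}
If $a\ne1$, the second equation proves the claim. If $a=1$, then $b\ne1,2$. The Hessian determinants of the two sides of the first equation then give $(\det T_j)^2\prod(x_i')^{b-2}=\prod x_i^{b-2}$, and the claim follows again.

Thus the polynomial $\prod(T_jx)_i$ is a multiple of $\prod x_i$. By unique factorization $T_j$ has the stated form.

Call a hyperplane \emph{special} if it has an equation $x_k=\alpha x_i+\beta x_l$, with distinct indices and $\alpha,\beta>0$. On its intersection with the orthant consider the measure
\[
d\mu=x_k\,\phi(x)\prod_{m\ne k}dx_m .
\]
It is finite because $xf(x)$ is bounded. For a region $E$, let $I(E)$ be the sum, over all special hyperplanes, of the $\mu$-integral of the jump of $1_E$ across the hyperplane in the direction of increasing $x_k$. Only finitely many terms are non-zero, and $I$ is additive under dissection.

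Each $T_j$ permutes the special hyperplanes and respects their sides. By continuity, (\ref{inv}) holds almost everywhere on each special hyperplane within the closed cone $C_j$. So $T_j$ preserves $\mu$ there, and $I(T_jC)=I(C)$ for every cone $C\subset C_j$. Hence matched regions have the same value of $I$.

Now choose $t>0$ so that $E=\{x_3\ge t(x_1+x_2)\}$ has probability $1/2$, and let $E'=\{x_1\ge x_2\}$. These regions must be matched in some dimension $N$. But $I(E)>0$ and $I(E')=0$ in every dimension, a contradiction.

(ii) \emph{The parent is half-normal.} The first equation in (\ref{gg}), with $b=2$, shows that every $T_j$ is orthogonal. For a cone $C\subset\R_+^N$, define the Dehn invariant
\[
\mathcal D(C)=\sum_G\gamma(G)\otimes\vartheta(G)\ \in\ \R\otimes_\Q(\R/\Q).
\]
Here $G$ runs over the faces of codimension two, $\gamma(G)$ is the standard Gaussian measure of $G$ in its linear span, and $2\pi\vartheta(G)$ is the dihedral angle at $G$. This quantity is invariant under orthogonal maps. It is additive when a cone is dissected into cones, because at a generic point of a subspace of codimension two, the dihedral angles of the pieces add up to that of the whole cone (or to zero if it has no such face there) modulo $\pi$. Hence matched cones have the same invariant.

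Let $\alpha=\sqrt2/8$, and let $W\subset\R_+^2$ be a sector of angle $2\pi\alpha$. It has probability $4\alpha=1/\sqrt2$. So $E=W\times W$ and $E'=\{x_1\ge x_2\}$ both have probability $1/2$, and they must be matched in some dimension $N$. The dihedral angles of $E'$ are $\pi/4$ and $\pi/2$, so $\mathcal D(E')=0$. The cone $W\times W\times\R_+^{N-4}$ has two faces with dihedral angle $2\pi\alpha$, each of measure $2^{4-N}\alpha$, and its other dihedral angles are right angles. Therefore
\[
\mathcal D(E)=2^{5-N}\,\alpha\otimes\alpha ,
\]
which is not zero because $\alpha$ is irrational. This contradiction completes the proof.

\end{document}
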